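\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Exact Bounds on Low Order RIP for Generalized Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) adds $N$ atoms to its support estimate in each iteration. The usual guarantees for recovering a $K$-sparse signal in $K$ iterations require the restricted isometry property (RIP) of order about $NK$. We show that much lower orders suffice, and we find the exact threshold at these orders. For $N\ge4$ and $2\le s\le\tau_NNK$, recovery is guaranteed by $\delta_s<\frac{s}{2NK-s}$ and can fail at equality. Here $\tau_N\ge\frac13$ is explicit and $1-\tau_N=O(N^{-2/3})$, which is the best possible rate. We also find the exact threshold for selecting the whole support. Finally, for every $N$ and $K\ge4N^2(N-1)$, we lower the order in the known condition $\delta_{NK+1}<\sqrt{N/(K+N)}$ to $K+N$ without changing the constant.
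\end{abstract}

\section{Introduction}
Compressed sensing seeks to reconstruct a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries from measurements
\[
y=\Phi x,
\]
where the sensing matrix $\Phi$ is $m\times n$ and typically $m\ll n$. Finding the sparsest solution is NP-hard in general. Most practical methods belong to one of two families.

\subsubsection{Convex Relaxation}
These methods minimize the $\ell_1$ norm in place of the number of nonzero entries. Their guarantees are commonly stated through the following property \cite{CT}.

\begin{definition}
The RIP constant $\delta_s$ of order $s$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2
\]
for all $s$-sparse $v$, where $\|\cdot\|$ is the Euclidean norm.
\end{definition}

For $\ell_1$ minimization, sharp bounds are known over a wide range of orders. Examples are $\delta_K<1/3$ \cite{CZ1} and $\delta_{tK}<\sqrt{(t-1)/t}$ for $t\ge4/3$ \cite{CZ2}.

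\subsubsection{Greedy Pursuits}
These methods build the support step by step. Orthogonal matching pursuit (OMP) adds one column, or atom, per iteration. It succeeds in $K$ iterations under the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$ \cite{Mo}. The gOMP algorithm \cite{WKS,LT} adds $N$ atoms per iteration. Its guarantee $\delta_{NK}<\frac{\sqrt N}{\sqrt K+3\sqrt N}$ \cite{WKS} was improved by Satpathi, Das and Chakraborty \cite{SDC} to
\begin{equation}\label{sdc}
\delta_{NK}<\frac{\sqrt N}{\sqrt K+2\sqrt N}\qquad\text{or}\qquad\delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N}.
\end{equation}
Shen et al.\ \cite{Shen} replaced the coefficient $2$ by $1.27$. Wen et al.\ \cite{Wen} and Chen and Ge \cite{CG} then obtained
\begin{equation}\label{wen}
\delta_{NK+1}<\sqrt{N/(K+N)}.
\end{equation}
At equality in \eqref{wen} the first iteration can miss the support \cite{CG}. This does not determine the recovery threshold, because later iterations may select several correct atoms at once.

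Indeed, the method of Zhang \cite{Zhang} gives bounds that do not decrease with $K$. Xu \cite{Xu} proved recovery in $K$ iterations for $N=12$ under $\delta_{25K}\le1/10$. Wang et al.\ \cite{WKLS} gave the condition $\delta_{\max\{9,N+1\}K}\le1/8$ for $\max\{K,\lfloor8K/N\rfloor\}$ iterations. Their noiseless variant is discussed in Section V.

\subsection{Our contribution in this paper}
For every $N\ge4$, every $K$ and every order $2\le s\le\tau_NNK$, we prove that the exact threshold for recovery in $K$ iterations is $\frac{s}{2NK-s}$. For example, each of
\[
\delta_K<\frac1{2N-1}\quad(N\ge4,\ K\ge2),\qquad\qquad\delta_{2K}<\frac1{N-1}\quad(N\ge6)
\]
is sufficient and sharp. Sharpness here means that the final output can be wrong. If the selected atoms are assumed linearly independent, as in \cite{SDC}, we show that for $s>N$ the exact threshold is obtained on replacing $NK$ by $N(K-1)+1+1/N$. We also lower the order in \eqref{wen}, both with and without noise.

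The main tool is a new bound for projected matrices. Projecting out an atom costs only $2\delta_s/(1+\delta_s)$ units of RIP order, whereas the usual estimate \cite{DW,SDC,Shen} charges a full unit.

\subsection{Organization of the paper}
Section II fixes the notation and recalls the algorithm. Sections III and IV treat exact and noisy measurements. Section V compares the bounds and states their limits, and Section VI concludes. Two proofs and the counterexamples are in the appendices.

\section{Notations and a brief review of the gOMP algorithm}
\subsection{Notations}
The atoms are $\phi_1,\dots,\phi_n$, with $n\ge NK$, and $T$ is the support of $x$. An atom is \emph{correct} if its index lies in $T$. A subscript $I$ restricts a vector, or the columns of a matrix, to the index set $I$. Subvectors are extended by zero when needed. The projector onto the orthogonal complement of the range of $\Phi_\Lambda$ is $P_\Lambda^\perp$, and $A_\Lambda=P_\Lambda^\perp\Phi$.

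Throughout, $s\ge2$ is an integer and
\[
\delta=\delta_s<1,\qquad\theta=\frac{2\delta}{1+\delta}.
\]
For $0<t\le1$, the inequality $\delta<t/(2-t)$ is equivalent to $\theta<t$. We may assume $\delta>0$, since the proofs work with any upper bound on $\delta_s$. For $N\ge4$ put
\begin{equation}\label{tau}
\mu_N=\min_{0<\rho\le1}\left(\frac4{N\rho(2-\rho)}+\frac{\rho^2}{16}\right),\qquad\tau_N=\max\left\{\frac13,\,1-\mu_N\right\}.
\end{equation}
The choice $\rho=1$ gives $\tau_N\ge\frac{15}{16}-\frac4N$. For $N\ge16$, the choice $\rho^3=16/N$ gives $\mu_N\le5\rho^2/16$, so $\tau_N\ge1-2N^{-2/3}$. Since $\mu_N>4/N$, we also have
\begin{equation}\label{taufacts}
N(1-\tau_N)>2,\qquad(N+1)(1-\tau_N)>3,\qquad\tau_N>\tfrac13\ \Rightarrow\ N>6.
\end{equation}

\subsection{A brief review of the gOMP algorithm}
The algorithm is given in Table I, where $\dagger$ denotes the Moore--Penrose inverse. Our guarantees hold for every way of breaking ties.

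\begin{table}[h]
\caption{gOMP algorithm}
\centering
\begin{tabular}{l}
\hline
\textbf{Input}: $y,\Phi,K,N$.\quad\textbf{Initialization}: $k=0$, $\Lambda^0=\emptyset$, $r^0=y$.\\
\textbf{While} $k<K$ and $r^k\ne0$\\
\quad\textit{Identify}: a set $W^k$ of $N$ indices $i\notin\Lambda^k$ with the largest $|\langle\phi_i,r^k\rangle|$.\\
\quad\textit{Augment}: $\Lambda^{k+1}=\Lambda^k\cup W^k$.\\
\quad\textit{Update}: $r^{k+1}=P^\perp_{\Lambda^{k+1}}y$, then $k=k+1$.\\
\textbf{Output}: $\hat x=\Phi_{\Lambda^k}^\dagger y$, extended by zero.\\
\hline
\end{tabular}
\end{table}

After $k$ iterations we write
\[
U^k=T\setminus\Lambda^k,\qquad u_k=|U^k|,\qquad E_k=\|r^k\|^2,\qquad d_k=s/\theta-Nk.
\]
We drop the index $k$ when it is clear. For iteration $k+1$ we write
\[
g=\Phi^Tr^k,\qquad\gamma=\min_{i\in W}|g_i|,\qquad F=W\cap U,\qquad f=|F|.
\]
The selection rule gives $|g_i|\le\gamma$ for $i\in U\setminus F$. Without noise, $r^k=A_{\Lambda^k}x_U$, so $g=A_{\Lambda^k}^TA_{\Lambda^k}x_U$ and $E=\langle g_U,x_U\rangle$.

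\section{Analysis of gOMP}
Scaling $\Phi$ and $y$ by a common factor changes neither the selections nor the output. Except in the proofs of Theorems 3 and 4 and in Appendix C, we divide both by $\sqrt{1+\delta}$, so that
\begin{equation}\label{norm}
(1-\theta)\|v\|^2\le\|\Phi v\|^2\le\|v\|^2\qquad\text{for all $s$-sparse }v.
\end{equation}

\begin{lemma}
Let $\Lambda$ and $I$ be disjoint index sets. Let the numbers $\eta_i\ge\theta$, $i\in I$, satisfy $|\Lambda|+\sum_{i\in I}1/\eta_i\le s/\theta$. Then, for every $v$ supported on $I$,
\[
\sum_{i\in I}(1-\eta_i)v_i^2\le\|A_\Lambda v\|^2\le\sum_{i\in I}(1-\theta+\eta_i)v_i^2.
\]
In particular, every set of fewer than $s/\theta$ atoms is linearly independent.
\end{lemma}
\textit{Proof:} See Appendix A.

Taking all $\eta_i=\theta$ shows that $A_\Lambda$ satisfies \eqref{norm} on $I$ whenever $\theta|\Lambda|+|I|\le s$. The corresponding lemma of \cite{Shen} requires $|\Lambda|+|I|\le s$. The case of equal weights and $\Lambda=\emptyset$ is essentially the inequality $\delta_{ts}\le(2t-1)\delta_s$ of Cai and Zhang \cite{CZ1}.

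We next apply Lemma 1 to one iteration.

\begin{lemma}
Let $u=u_k\ge1$, $\theta\le\eta<1$ and $\zeta\ge\theta$.
\begin{enumerate}
\item[a)] If $u/\eta\le d_k$, then $E_k\ge(1-\eta)\|x_U\|^2>0$.
\item[b)] If $u/\eta+N/\zeta\le d_k$, then
\begin{equation}\label{corr}
\|g_U-x_U\|^2+\frac\eta\zeta\|g_{W\setminus U}\|^2\le\eta^2\|x_U\|^2.
\end{equation}
If in addition $u\eta\zeta<N(1-\eta^2)$, then $f\ge1$.
\item[c)] If $s\ge N$, then $E_{k+1}\le E_k-\|g_W\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part a) is Lemma 1 with $I=U$.

For b), let $I=U\cup W$. Let $H$ be the Gram matrix of the columns of $A_{\Lambda^k}$ indexed by $I$, minus the identity. Let $\Omega$ be diagonal, with entries $\eta$ on $U$ and $\zeta$ on $W\setminus U$. Lemma 1 gives $-\Omega\preceq H\preceq\Omega$. Hence $\|\Omega^{-1/2}Hx_U\|\le\|\Omega^{1/2}x_U\|$, which is \eqref{corr}.

Suppose now that $f=0$. Minimizing over $x_i$ gives $(g_i-x_i)^2-\eta^2x_i^2\ge-\eta^2g_i^2/(1-\eta^2)$. So \eqref{corr} implies $N(1-\eta^2)\gamma^2\le u\eta\zeta\gamma^2$. Under the additional hypothesis this forces $\gamma=0$. Then $g_U=0$, which contradicts \eqref{corr}.

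For c), \eqref{norm} gives $E_{k+1}\le\|r^k-\Phi_Wg_W\|^2\le E_k-\|g_W\|^2$.
\end{proof}

The first theorem gives the exact threshold for selecting the whole support.

\begin{theorem}
Let $N\ge4$, $s\ge N+1$ and $M=N(K-1)+1+1/N$. If
\[
\delta_s<\frac t{2-t},\qquad t=\min\left\{\frac sM,\tau_N\right\},
\]
then for every $K$-sparse $x$, gOMP selects all of $T$ within $K$ iterations. Hence $\hat x=x$ whenever the selected atoms are linearly independent.

For $s\le\tau_NM$ the condition reads $\delta_s<\frac s{2M-s}$. This constant cannot be increased, even if the selected atoms are assumed linearly independent.
\end{theorem}

\begin{proof}
Sharpness is proved in Appendix C. Write $\tau=\tau_N$. By hypothesis, $\theta<\tau$ and
\begin{equation}\label{budget}
d_k>N(K-k-1)+1+1/N\qquad\text{for all }k.
\end{equation}
Some iterations may select no correct atom. As in \cite{Zhang,Xu,WKLS}, we use the fact that these iterations still reduce the residual. We measure this progress by a potential $V_k$. Define
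\[
(a,b,C)=\begin{cases}(N,\ 5N/2,\ 1)&\text{if }\tau=1/3,\\[2pt](N\rho(2-\rho),\ 8N,\ 2/\mu_N)&\text{if }\tau>1/3,\end{cases}
\]
where $\rho$ attains the minimum in \eqref{tau}.

\begin{lemma}
Let $N\ge4$, $s\ge N$ and $\theta<\tau$. There are numbers $V_k$, defined whenever $r^k\ne0$, with the following properties. Suppose that iteration $k+1$ is performed, that $u_{k+1}\ge1$, and that
\begin{equation}\label{reg}
3u_k<d_{k+1}.
\end{equation}
Then $r^{k+1}\ne0$, and:
\begin{enumerate}
\item[a)] $V_{k+1}<Cu_{k+1}$.
\item[b)] Suppose $f=0$, and if $\tau=1/3$ suppose also that $3(u_k+N)\le d_k$. Then $V_{k+1}\ge b$.
\item[c)] If $V_k\ge b+a\max\{f-1,0\}$, then $V_{k+1}\ge V_k+a(1-f)$.
\end{enumerate}
\end{lemma}
\textit{Proof:} See Appendix B.

Assume that the algorithm never selects all of $T$, so that $u_k\ge1$ throughout. Define the deficit $D_k=u_k-(K-k)$. Then $D_0\le0$ and $D_{k+1}=D_k+1-f$. Consider the two states
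\begin{align*}
\text{(A)}\quad&D_k\le0,\\
\text{(B)}\quad&D_k\ge1,\quad r^k\ne0,\quad b+a(D_k-1)\le V_k<Cu_k.
\end{align*}
We show that in either state another iteration is performed, and that it leads to (A) or (B). This is a contradiction, since the algorithm starts in (A) and performs at most $K$ iterations.

\emph{State (B).} We first check that $k<K$ and that \eqref{reg} holds. We have $K-k=u-D$, so \eqref{budget} gives
\begin{equation}\label{next}
d_{k+1}>N(u-D-2)+1.
\end{equation}
If $\tau=1/3$, then (B) gives $u>ND+3N/2$. It follows that $(N-3)u\ge ND+2N-1$. This is immediate for $N\ge5$, and for $N=4$ it holds because $u$ is an integer. Together with \eqref{next} it gives \eqref{reg}.

If $\tau>1/3$, then $b\ge8a$ and $C\le a/2$, so (B) gives $u>2D+14$. Since $N>6$, \eqref{next} gives $d_{k+1}>Nu/2>3u$.

In both cases $u>D$, so $k<K$ and iteration $k+1$ is performed. If $D_{k+1}\le0$, we reach (A). Otherwise $f\le D_k$, so Lemma 3c applies and gives $V_{k+1}\ge b+a(D_{k+1}-1)$. With Lemma 3a, we reach (B).

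\emph{State (A).} Here $1\le u\le K-k$, so $k<K$ and
\begin{equation}\label{dA}
d_k>N(u-1)+1+1/N>u.
\end{equation}
Lemma 2a with $\eta_0=\max\{\theta,u/d_k\}<1$ gives $E\ge(1-\eta_0)\|x_U\|^2>0$. So iteration $k+1$ is performed. We remain in (A) unless $D_k=0$ and $f=0$, which we now assume. Then $D_{k+1}=1$, and to reach (B) it suffices to check the hypotheses of Lemma 3b.

We claim that $u\ge4$. Let $g_*=\max_{i\in U}|g_i|$. From $E\le\sqrt u\,g_*\|x_U\|$ we get $(1-\eta_0)E\le ug_*^2$. The $N$ atoms in $W$ and one atom in $U$ have correlation at least $g_*$ in magnitude. As $s\ge N+1$, \eqref{norm} gives $(N+1)g_*^2\le E$. Therefore
\[
u\ge(N+1)(1-\eta_0).
\]
By \eqref{taufacts}, $(N+1)(1-\theta)>3$. By \eqref{dA}, $(N+1)(1-u/d_k)$ exceeds $1$, $N-1$ and $10/3$ for $u=1$, $2$ and $3$ respectively. This proves the claim.

If $\tau>1/3$, then $d_{k+1}>N(u-2)\ge Nu/2>3u$, as required.

If $\tau=1/3$, we need $3(u+N)\le d_k$, which also implies \eqref{reg}. Suppose that it fails. Then \eqref{dA} gives $(N-3)u<4N-1$, so $4\le u\le14$. Put $\eta=\zeta=(u+N)/d_k>1/3>\theta$. By \eqref{dA},
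\[
\eta^2\Big(1+\frac uN\Big)<\frac{(1+u/4)^3}{(u-1)^2}<1.
\]
The last inequality holds because the concave function $(u-1)^{2/3}-1-u/4$ is positive at $u=4$ and at $u=14$. Thus $\eta<1$ and $u\eta\zeta<N(1-\eta^2)$. Lemma 2b gives $f\ge1$, contrary to our assumption. So Lemma 3b applies in this case too.
\end{proof}

The next theorem makes no rank assumption and covers the orders down to $2$.

\begin{theorem}
Let $N\ge4$ and $2\le s\le\tau_NNK$. Then gOMP recovers every $K$-sparse $x$ exactly within $K$ iterations if
\[
\delta_s<\frac s{2NK-s}.
\]
There are a matrix with $\delta_s=\frac s{2NK-s}$ and a $K$-sparse $x$ for which $\hat x\ne x$, however ties are broken. For $s>\tau_NNK$, the condition $\delta_s<\tau_N/(2-\tau_N)$ is sufficient.
\end{theorem}

\begin{proof}
The counterexample is in Appendix C. Either sufficient condition gives $\theta<\min\{s/(NK),\tau_N\}$. By Lemma 1, any $NK$ atoms are linearly independent. It therefore suffices to show that all of $T$ is selected. For $s\ge N+1$ this follows from Theorem 1, since $M\le NK$.

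Let $s\le N$, so that $\theta<1/K$. Suppose that $1\le u_k\le j$, where $j=K-k$. Take $\eta=\max\{\theta,2/N\}$ and $\zeta=2/j>\theta$. Then $u/\eta+N/\zeta\le Nj<d_k$, and by \eqref{taufacts},
\[
u\eta\zeta\le2\eta<2\le N(1-\eta)\le N(1-\eta^2).
\]
By Lemma 2, iteration $k+1$ is performed and selects a correct atom. Induction on $k$ completes the proof.
\end{proof}

For arbitrary $N$, Lemma 1 also lowers the order in \eqref{wen}.

\begin{theorem}
Let $N,K\ge1$ and $s\ge K+N$. Suppose that
\begin{equation}\label{t3}
\delta_s<\sqrt{\frac N{K+N}}\qquad\text{and}\qquad\theta N(K-1)+N+1\le s.
\end{equation}
Then for every $K$-sparse $x$, each iteration of gOMP selects a correct atom, and $\hat x=x$. In particular, if $K\ge4N^2(N-1)$, then $\delta_{K+N}<\sqrt{N/(K+N)}$ suffices.
\end{theorem}

\begin{proof}
We use the original scaling of $\Phi$. Suppose that $1\le u_k\le K-k$. The inequality $\theta Nk+(K-k)+N\le s$ holds at $k=0$ and at $k=K-1$, hence at all $k$ in between. Apply Lemma 1 with all $\eta_i=\theta$. It shows that $r^k\ne0$, and that the Gram matrix of $A_{\Lambda^k}$ on $U\cup W$ has its spectrum in $[1-\delta,1+\delta]$.

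The rest is a short form of the one-step estimate of \cite{Wen,CG}. If $f=0$, define $v$ on $U\cup W$ by
\begin{equation}\label{test}
v_U=\frac{x_U}{\|x_U\|},\qquad v_i=-\frac{\sqrt u}N\operatorname{sign}(g_i)\quad(i\in W).
\end{equation}
Then $\|v\|^2\le1+u/N$ and $\langle v,g\rangle\le\sqrt u\,\gamma-\sqrt u\,\gamma=0$. The spectral bound, however, gives $\langle v,g\rangle\ge(1-\delta\|v\|)\|x_U\|>0$. Hence $f\ge1$, and by induction all of $T$ is selected. By \eqref{t3}, $\theta NK<s$, so the selected atoms are independent and $\hat x=x$.

If $K\ge4N^2(N-1)$, the first condition in \eqref{t3} gives $\delta<1/(2N-1)$. Then $\theta N<1$, so the second condition holds with $s=K+N$.
\end{proof}

\section{Analysis in presence of noise}
Now let gOMP be applied to $y'=\Phi x+\nu$, where $\nu$ is a noise vector. The reduced order of Theorem 3 still suffices. Guarantees of this type at order $NK+1$ appear in \cite{Wen,CG}.

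\begin{theorem}
Under the hypotheses of Theorem 3, let $x$ be $K$-sparse with
\[
\min_{i\in T}|x_i|>\frac{\sqrt{(1+\delta)(1+1/N)}}{1-\delta\sqrt{1+K/N}}\,\|\nu\|.
\]
Then gOMP selects all of $T$ within $K$ iterations, and
\[
\|\hat x-x\|\le\frac{\|\nu\|}{\sqrt{(1+\delta)\big(1-\theta\max\{1,NK/s\}\big)}}.
\]
\end{theorem}

\begin{proof}
We again use the original scaling. Let $1\le u_k\le K-k$ and $A=A_{\Lambda^k}$, so that $g=A^TAx_U+A^T\nu$. Suppose that the algorithm stops because $r^k=0$, or that it continues with $f=0$. Take $v=x_U/\|x_U\|$ in the first case and \eqref{test} in the second. In both cases $\langle v,g\rangle\le0$. The spectral bound in the preceding proof then gives
\[
(1-\delta\|v\|)\|x_U\|\le\sqrt{1+\delta}\,\|v\|\,\|\nu\|.
\]
This contradicts the hypothesis, since $\|v\|^2\le\min\{1+K/N,\ u(1+1/N)\}$ and $\|x_U\|\ge\sqrt u\min_{i\in T}|x_i|$.

By induction the final set $\Lambda$ contains $T$, so $\hat x-x=\Phi_\Lambda^\dagger\nu$. The error bound follows from Lemma 1, applied to these at most $NK$ atoms with no projection and with equal weights $\theta\max\{1,NK/s\}<1$.
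\end{proof}

\section{Discussion}
Theorem 3 contains \eqref{wen}, and hence the second bound in \eqref{sdc}, because the second condition in \eqref{t3} is automatic for $s=NK+1$. For $N,K\ge2$ it also contains the first bound in \eqref{sdc}. That bound gives $\theta<2/3$, and $\theta<1/2$ when $N=K=2$, so \eqref{t3} holds with $s=NK$.

Theorem 2 improves the order and the constant together. At order $\lfloor\tau_NNK\rfloor+1$ it allows the constant $\tau_N/(2-\tau_N)$. This is at least $1/5$ and tends to $1$ as $N$ grows. It exceeds the constants $1/10$ and $1/8$ of \cite{Xu,WKLS}, and it exceeds the constant in \eqref{wen} whenever $K>24N$.

The counterexamples show that, at order $cK$ with $c$ fixed, the constant must decrease with $N$. In particular, the noiseless recovery condition $\delta_{7K}\le1/8$ stated in \cite[eq.~(7) of the arXiv version]{WKLS} needs a restriction on $N$. For $N=K=33$, the example for Theorem 1 has $\delta_{7K}<231/1883<1/8$, and a correct atom is still missing after $K$ iterations.

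The range of orders in Theorem 2 cannot be greatly extended. For each $N\ge4$, Appendix C gives a $K$ for which $\delta_s<s/(2NK-s)$ is insufficient at every order with $(1-N^{-2/3}/108)NK<s\le NK$. So the rate $1-\tau_N=O(N^{-2/3})$ is best possible.

We have not determined the exact threshold at the highest orders, nor for $N=2,3$, where only Theorems 3 and 4 apply. Sharpness refers to all matrices allowed by Definition 1, whose columns need not have unit norm.

\section{Conclusions}
For $N\ge4$, we have found the exact RIP threshold for $K$ iterations of gOMP at all orders up to $NK$, apart from a fraction $O(N^{-2/3})$ of them. It is $s/(2NK-s)$ for exact recovery. For selection of the whole support it is $s/(2M-s)$, where $M=N(K-1)+1+1/N$ and $N<s\le\tau_NM$. For every $N$ and large $K$, the order in \eqref{wen} can be lowered from $NK+1$ to $K+N$, also in the presence of noise.

\appendices
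\numberwithin{equation}{section}

\section{Proof of Lemma 1}
Let $B$ be symmetric, with $0\le v^TBv\le\theta\|v\|^2$ for all $s$-sparse $v$. Let $p_i\in(0,1]$, $i\in J$, satisfy $\sum_Jp_i\le s$. We claim that
\begin{equation}\label{pip}
v^TBv\le\theta\sum_{i\in J}v_i^2/p_i\qquad\text{for all $v$ supported on }J.
\end{equation}
We use the pipage rounding of Ageev and Sviridenko \cite{AS}. Put $w_i=v_i/p_i$. For $t\in[0,1]^J$ define
\[
G(t)=\sum_{i,j\in J}B_{ij}w_iw_jt_it_j-\theta\sum_{i\in J}t_iw_i^2.
\]
Since $s\ge2$, the function $G$ is convex along any line on which at most two coordinates vary.

Start at $t=p$. While two coordinates are fractional, vary them with their sum fixed, and move to the endpoint of the feasible segment at which $G$ is larger. This does not decrease $G$, and it makes at least one more coordinate integral. If one fractional coordinate remains, move it to $0$ or $1$ without decreasing $G$. As $s$ is an integer, the resulting vector $t^*\in\{0,1\}^J$ has at most $s$ ones. Hence $G(p)\le G(t^*)\le0$, which is \eqref{pip}.

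Now take $J=I\cup\Lambda$, with $p_i=\theta/\eta_i$ on $I$ and $p_i=\theta$ on $\Lambda$. For $v$ supported on $I$, write $A_\Lambda v=\Phi(v+z)$ with $z$ supported on $\Lambda$. By \eqref{norm}, we may apply \eqref{pip} with $B=\mathrm{Id}-\Phi^T\Phi$. This gives
\[
\|A_\Lambda v\|^2\ge\|v\|^2+\|z\|^2-\sum_I\eta_iv_i^2-\|z\|^2,
\]
which is the lower bound. For the upper bound, use $\|A_\Lambda v\|\le\|\Phi v\|$ and apply \eqref{pip} with $B=\Phi^T\Phi-(1-\theta)\mathrm{Id}$. For the last assertion, take $\Lambda=\emptyset$ and $\eta_i=\theta\max\{1,|I|/s\}<1$.\hfill$\square$

\section{Proof of Lemma 3}
After changing the signs of atoms, we may assume $x_i>0$ on $T$. For $\xi\ge0$ let
\[
\psi(\xi)=\begin{cases}\frac43\xi^2-2(\xi-1)_+^2&\text{if }\tau=1/3,\\[2pt]4\xi-\mu_N\xi^2&\text{if }\tau>1/3,\end{cases}
\]
where $t_+=\max\{t,0\}$. When $E_k>0$ define
\[
\Psi_k(\lambda)=\sum_{i\in U^k}\psi(\lambda x_i)-\lambda^2E_k,\qquad V_k=\max_{\lambda\ge0}\Psi_k(\lambda).
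\]
The maximum exists because $\psi$ is continuous and bounded above.

By \eqref{reg}, Lemma 2a applies at both $k$ and $k+1$ with $\eta=\max\{\theta,u_k/d_{k+1}\}<\tau$. Thus
\begin{equation}\label{low}
E_j>(1-\tau)\|x_{U^j}\|^2>0\qquad(j=k,k+1).
\end{equation}
For a given $\lambda$ put $\xi=\lambda x_U$, $h=\lambda g$ and $c=\lambda\gamma$. Lemma 2c gives
\begin{equation}\label{step}
V_{k+1}\ge\Psi_k(\lambda)+\|h_W\|^2-\sum_{i\in F}\psi(\xi_i).
\end{equation}

\subsection{The case $\tau>1/3$}
Write $\mu=\mu_N=1-\tau$, $S=\sum_Ux_i$ and $Q=\|x_U\|^2$. The maximum of $\Psi$ is
\[
V=\frac{4S^2}{E+\mu Q},\qquad\text{attained at }\lambda=\frac{2S}{E+\mu Q}.
\]

a) At step $k+1$, \eqref{low} gives $V<2S^2/(\mu Q)\le2u/\mu$.

b) If $f=0$, then $S$ is unchanged and $E_k\le\gamma S$. So $E_{k+1}\le\gamma S-N\gamma^2\le S^2/(4N)$. By \eqref{low}, $V_{k+1}\ge2S^2/E_{k+1}\ge8N$.

c) Take the maximizer $\lambda$ of $\Psi_k$. Then $\sigma=\lambda S=V_k/2\ge4N$, and $\lambda^2E\ge\sigma$ by \eqref{low}. Put $v_i=|h_i|-c\ge0$ for $i\in F$. Then
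\[
\sigma\le\langle h_U,\xi\rangle\le c\sigma+\sum_Fv_i\xi_i,\qquad\text{so}\qquad c\ge1-\frac1{4N}\sum_Fv_i\xi_i.
\]
Using $c^2\ge2\rho c-\rho^2$, we get
\[
\|h_W\|^2\ge Nc^2+\sum_Fv_i^2\ge a+\sum_F\Big(v_i^2-\frac\rho2v_i\xi_i\Big)\ge a-\frac{\rho^2}{16}\sum_F\xi_i^2.
\]
By \eqref{tau}, $\psi(\xi_i)+\rho^2\xi_i^2/16=4\xi_i-4\xi_i^2/a\le a$. Now \eqref{step} gives $V_{k+1}\ge V_k+a-af$.

\subsection{The case $\tau=1/3$}
For $\xi\ge1$ we have
\[
\psi(\xi)=4-\tfrac23(\xi-3)^2,\qquad\psi(\xi)-\tfrac23\xi^2=1-\tfrac43\big(\xi-\tfrac32\big)^2.
\]
Hence $\psi(\xi)\le4$ and $\psi(\xi)\le1+\frac23\xi^2$. Both bounds also hold on $[0,1]$.

a) This follows from the second bound and \eqref{low}.

For b) and c), put $z_i=(\xi_i-1)_+$. Use \eqref{corr} with $\eta=1/3$, together with $\langle h_U,\xi\rangle=\lambda^2E$. Whenever $\zeta\ge\theta$ and $3u+N/\zeta\le d_k$, this gives
\begin{equation}\label{two}
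\big\|\tfrac43\xi-h_U\big\|^2+\frac{\|h_{W\setminus U}\|^2}{3\zeta}\le\tfrac23\big(\tfrac43\|\xi\|^2-\lambda^2E\big)=\tfrac23\Psi_k(\lambda)+\tfrac43\|z\|^2.
\end{equation}

b) Since $0<E\le\gamma\sum_Ux_i$, we have $\gamma>0$. Take $\lambda=1/\gamma$ and $\zeta=1/3$. Then $\|h_W\|^2\ge N$. Also $h_i\le1$ on $U$, so $(\frac43\xi_i-h_i)^2\ge\frac{16}9z_i^2$. Thus \eqref{two} gives $\Psi_k(\lambda)\ge3N/2$, and \eqref{step} gives $V_{k+1}\ge5N/2$.

c) The hypothesis implies $V_k\ge3N/2+4f$. As $N\ge4$, it suffices to prove
\begin{equation}\label{goal}
V_{k+1}-V_k+4f\ge N.
\end{equation}
Take a maximizer $\lambda$ of $\Psi_k$. It is positive because $V_k>0$. The equation $\Psi_k'(\lambda)=0$ gives
\[
\tfrac43\|\xi\|^2-\lambda^2E=2\sum_U\xi_iz_i,\qquad\text{and hence}\qquad V_k=2\sum_Uz_i.
\]
If $c\ge1$, then \eqref{goal} follows from \eqref{step} and $\psi\le4$. So let $t=1-c\in(0,1]$. By \eqref{reg} we may take $\zeta=1$ in \eqref{two}, which becomes
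\[
\sum_Uq_i+\tfrac13(N-f)c^2\le0,\qquad q_i=\big(\tfrac43\xi_i-h_i\big)^2-\tfrac43\xi_iz_i.
\]
For $i\in U\setminus F$ we have $q_i\ge4tz_i$. This is clear if $z_i=0$. If $z_i>0$, it follows from $h_i\le c$ and the identity
\[
q_i=\big(\tfrac23\xi_i+h_i-2\big)^2+4(1-h_i)z_i.
\]
Since $4\sum_Uz_i=2V_k\ge3(N-f)+11f$, we obtain
\[
\sum_F(q_i-4tz_i+11t)+(N-f)\big(3t+\tfrac13c^2\big)\le0.
\]
Add half of this nonpositive quantity to the right side of \eqref{step}. The result is
\[
V_{k+1}-V_k+4f\ge\sum_Fp_i+(N-f)\big(\tfrac76c^2+\tfrac32(1-c)\big),
\]
where $p_i=h_i^2+4-\psi(\xi_i)+\frac12q_i-2tz_i+\frac{11}2t$.

The quadratic $\frac76c^2+\frac32(1-c)$ has minimum $57/56>1$. If $z_i=0$, then $p_i\ge8/3$. If $z_i>0$, expansion gives
\[
2(p_i-1)=\big(\tfrac43\xi_i-4+\tfrac32c-h_i\big)^2+2\big(h_i+\tfrac34c-2\big)^2+1+3c-\tfrac{27}8c^2,
\]
which is positive for $0\le c\le1$. So each of the $N$ selected atoms contributes at least $1$, and \eqref{goal} follows.\hfill$\square$

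\section{Counterexamples}
Zero rows can be appended to each matrix below if $m>NK$ is required.

\subsection{Sharpness in Theorems 1 and 2}
Split the indices into two sets $J\supseteq T=\{1,\dots,K\}$ and $J'$. Let $v_i=1$ on $J$ and $v_i=\omega\in(0,1)$ on $J'$, and put
\[
\Phi=\mathrm{Id}-vv^T/\|v\|^2.
\]
The Gram matrix on a set $I$ of $s\ge2$ indices has eigenvalues $1$ and $1-\|v_I\|^2/\|v\|^2$. So for $s\le|J|$, multiplying $\Phi$ by $\sqrt{2/(2-s/\|v\|^2)}$ gives a matrix with
\begin{equation}\label{exric}
\delta_s=\frac s{2\|v\|^2-s}.
\end{equation}
We follow the run of gOMP on the unscaled matrix.

Suppose that $\Lambda^k\subseteq J$ and $R=\|v\|^2-Nk>0$. With $S=\sum_Ux_i$, we have
\begin{equation}\label{exg}
g_i=x_i-v_iS/R\qquad(i\notin\Lambda^k).
\end{equation}
Indeed, extend the right side by zero on $\Lambda^k$. This vector is orthogonal to $v$, so it is fixed by $\Phi=\Phi^T$. It is orthogonal to the selected atoms and differs from $y$ by a combination of them. Hence it equals both $r^k$ and $g$.

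Let $x_i=\varepsilon^i$ on $T$, with $\varepsilon>0$ sufficiently small. When $R>2$, \eqref{exg} shows the following. The missing correct atom with the largest coefficient has $|g_i|>S/R$. Every unselected wrong atom in $J$ has $|g_i|=S/R$. All other atoms have $|g_i|<S/R$. So the iteration selects one correct atom and $N-1$ wrong atoms of $J$, provided that this many remain.

For Theorem 1, take $|J|=N(K-1)+1$, $|J'|=N$ and $\omega<1/N$. The first $K-1$ iterations have $R>2$ and select $J\setminus\{K\}$. In the last iteration $R=1+N\omega^2$, and
\[
|g_K|=x_KN\omega^2/R<x_K\omega/R=|g_i|\qquad(i\in J').
\]
So $J'$ is selected and the index $K$ is missed. The selected atoms are independent, because the kernel of $\Phi$ is spanned by $v$ and $v_K\ne0$. As $\omega\uparrow1/N$, the constant \eqref{exric} tends to $s/(2M-s)$.

For Theorem 2, take $|J|=NK$ and $J'=\emptyset$. Then \eqref{exric} equals $s/(2NK-s)$. In every iteration $R=N(K-k)>2$, so gOMP runs for $K$ iterations and selects all of $J$. Its output is $\hat x=x-v\langle v,x\rangle/(NK)\ne x$.

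\subsection{The range of orders}
Let $K=\lfloor N^{1/3}\rfloor+1$. Let $e_1,\dots,e_K,e'_1,\dots,e'_N$ be orthonormal, and put $e_{K+1}=0$ and $\bar e=N^{-1/2}\sum_je'_j$. Define
\[
c_1=e_1/\sqrt K-e_2,\qquad c_i=e_i-e_{i+1}\quad(2\le i\le K),\qquad\alpha_i=\frac{2/K-\mathbf 1_{\{i=1\}}}{\sqrt K}.
\]
The correct atoms are $\phi_i=c_i+\alpha_i\bar e$, each with coefficient $x_i=1$. The wrong atoms are $2e'_1,\dots,2e'_N$, together with $NK$ spare orthonormal atoms that are orthogonal to all the vectors above.

Here $y=(e_1+\bar e)/\sqrt K$. Each correct atom has correlation $2/K^2$ with $y$. Each $2e'_j$ has the larger correlation $2/\sqrt{NK}$, so the first iteration selects these $N$ wrong atoms. Afterwards, if $\phi_1,\dots,\phi_j$ are the selected correct atoms, the residual lies in the span of $e_1,\dots,e_{j+1}$. Only $\phi_{j+1}$ can then have nonzero correlation. If ties favour the spare atoms, at most $K-1$ correct atoms are selected in $K$ iterations.

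It remains to bound the singular values. Since $\|\alpha\|^2=1/K$, we have $\|\Phi\|\le2+1=3$. Consider coefficients $z\in\mathbb R^K$ on the correct atoms and $w\in\mathbb R^N$ on the atoms $2e'_j$. Their image is the orthogonal sum of
\[
p=\sum_iz_ic_i\qquad\text{and}\qquad q=2\sum_jw_je'_j+\langle\alpha,z\rangle\bar e.
\]
From $z_i=\sqrt K\langle p,e_1\rangle+\sum_{j=2}^i\langle p,e_j\rangle$ we get $\|z\|^2\le2K^2\|p\|^2$. Also $\|w\|^2\le\frac12\|q\|^2+\frac1{2K}\|z\|^2$. Therefore
\[
\|z\|^2+\|w\|^2\le3K^2(\|p\|^2+\|q\|^2).
\]
So the spectrum of $\Phi^T\Phi$ lies in $[1/(3K^2),9]$. After rescaling $\Phi$ to centre this interval at $1$, every order satisfies
\[
\theta\le1-\frac1{27K^2}\le1-\frac{N^{-2/3}}{108}.
\]
Thus $\delta_s<s/(2NK-s)$ holds whenever $(1-N^{-2/3}/108)NK<s\le NK$, although gOMP can fail.

\end{document}
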